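# Which point sets make maximum linear arrangement easy?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the GENERALIZED MAXIMUM LINEAR ARRANGEMENT PROBLEM, the vertices of a weighted graph are placed on given points of a line so as to maximize the total weighted edge length. We ask how its approximability depends on the points, when the non-negative weights are arbitrary. We define an explicit parameter $\eta$ of a family of point sets. A search on the outermost points, followed by a greedy rule, has relative error $O(\eta)+\varepsilon$ and runs in polynomial time for every fixed $\varepsilon>0$. For every polynomial-time computable family, error $\Omega(\eta)$ is unavoidable, assuming the almost-everywhere form of Gap-ETH. Under this assumption we thus determine the best error up to an absolute constant factor, and characterize the families that have an approximation scheme. For the points $i^{-s}$, with rational $s>0$, it suffices to assume $\mathrm P\ne\mathrm{NP}$: there is a scheme exactly when $s\ge1$, and for $s<1$ the best error is $\Theta\big((1-s)\log\frac2{1-s}\big)$.

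*Keywords:* Approximation algorithms; Linear arrangement; Hardness of approximation

## 1. Introduction

An instance of the GENERALIZED MAXIMUM LINEAR ARRANGEMENT PROBLEM (GMLAP) consists of points $x=(x_1\le\dots\le x_n)$ and non-negative symmetric weights $w_{u,v}$ on a set $V$ of $n$ vertices. A permutation $\pi$ has weight $\sum_{i<j}w_{\pi_i,\pi_j}(x_j-x_i)$, and this weight is to be maximized. Hassin and Rubinstein [9] introduced the problem and gave a $\frac13$-approximation. Suppose that the points are fixed sites and only the weights vary. For which sites can the problem be solved almost optimally, and what error do the other sites force?

Two choices of $x$ have received most of the attention. A vector with two distinct values gives MAX CUT WITH GIVEN SIZES OF PARTS. This problem has a $\frac12$-approximation [1], better approximations by semidefinite programming [15], and an approximation scheme parameterized by the size of one part [6]. The choice $x_i=i$ gives MAXIMUM LINEAR ARRANGEMENT. Recent work on it restricts the weights, either to a metric [5] or to special classes of graphs [2,7]. For points in an arbitrary metric space there is a $\frac12(1-\frac1e)$-approximation [13]. We know of no earlier classification according to the points.

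We show that one number governs the answer. Assume $x_1<x_n$, and translate the points so that the median $x_{\lceil n/2\rceil}$ is $0$. Let $r_1\ge\dots\ge r_n$ be the sorted values $|x_i|$, put $r_j=0$ for $j>n$, and let
$$R(p)=r_1+\dots+r_p .$$
A chain of positive integers $p_0<p_1<\dots<p_h$ is *dense* if $\sum_{i=1}^h p_{i-1}/p_i\ge\frac12$. Its *share* is
$$\min_{1\le i\le h}\frac{R(p_i)-R(p_{i-1})}{R(p_h)} .$$
For an integer $k\ge1$, let $\eta_k(x)$ be the largest share of a dense chain with $p_0\ge k$.

We give a deterministic algorithm with relative error $O(\eta_k(x))+\varepsilon$ and running time $(1/\varepsilon)^{O(k)}n^{O(1)}$. Conversely, for fixed $\eta>0$, *every* vector with $\eta_k(x)\ge\eta$ can encode GAP 3-SAT instances of size proportional to $k$, with relative gap $\Omega(\eta)$. The two results meet when $k$ is of order $\log n$. Assuming the almost-everywhere form of Gap-ETH, stated in Section 5, the same algorithm therefore has optimal error, up to an absolute constant factor, on every polynomial-time computable family of point sets. We do not optimize the constants, and we do not improve the known ratios for equally spaced points.

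Section 2 contains the basic estimates. We present the algorithm in Section 3 and the reductions in Section 4. Section 5 combines them into the classification, and Section 6 treats the points $i^{-s}$.

We write $w(v,S)=\sum_{u\in S}w_{u,v}$ and $\deg(v)=w(v,V\setminus\{v\})$. The sorted degrees are $d_1\ge\dots\ge d_n$, and $D(p)=d_1+\dots+d_p$. We put $\bar p=\min\{p,n-p\}$. Logarithms are binary, and *opt* is the optimal weight. A solution has *error* $\varepsilon$ if its weight is at least $(1-\varepsilon)\mathit{opt}$.

## 2. The weight of an arrangement

Let $C_p$ be the weight of the cut between the first $p$ and the last $n-p$ vertices of $\pi$. As observed in [9], the weight of $\pi$ is
$$\sum_{p=1}^{n-1}C_p\,(x_{p+1}-x_p).\tag{1}$$

We also need a second expression. Call positions $1,\dots,\lceil n/2\rceil$ the left side and the other positions the right side. Say that the point corresponding to $r_j$ has *rank* $j$, and let $v_j$ be the vertex placed there. Define its *gain* as
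$$m_j=\deg(v_j)-2w\big(v_j,\{v_i: i<j,\ \text{ranks $i$ and $j$ are on the same side}\}\big).$$
The distance between ranks $i<j$ is $r_i-r_j$ if they are on the same side, and $r_i+r_j$ otherwise. Hence the weight of $\pi$ is also
$$\sum_{j=1}^n r_jm_j.\tag{2}$$
Let $U=\sum_j r_jd_j$. Every arrangement satisfies $\sum_j r_j\deg(v_j)\le U$.

**Lemma 1.** $U\le4\,\mathit{opt}$.

**Proof.** Use the random permutation of [9]: the vertices with degrees $d_{2i-1}$ and $d_{2i}$ occupy positions $i$ and $n+1-i$ in random order, independently for each $i$. An edge touching one of the $2\bar p$ vertices of largest degree is counted in $C_p$ with probability at least $\frac12$. These edges weigh at least $D(\bar p)/2$. By (1),
$$\mathit{opt}\ge\tfrac14\sum_pD(\bar p)(x_{p+1}-x_p).$$
On the other hand, $U=\sum_i\deg(\pi_i)|x_i|$ for some $\pi$. Write each $|x_i|$ as a sum of gaps between consecutive points. The gap $x_{p+1}-x_p$ occurs for $\bar p$ vertices, so its coefficient is at most $D(\bar p)$. □

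The simplest dense chains have the form $p<2p$. Their largest share is
$$\delta_k(x)=\max_{p\ge k}\frac{R(2p)-R(p)}{R(2p)} .$$
We will often use the fact that $R(p)/p$ is non-increasing.

**Lemma 2.** *Let $\delta=\delta_k(x)$ and $\eta=\eta_k(x)$.*

(a) *$R(2p)-R(p)\le2\delta R(p)$ for $p\ge k$.*

(b) *$jr_j\le3\delta R(j)$ for $j\ge2k$.*

(c) *$\delta\le\eta\le2\delta\lceil\log(2/\delta)\rceil$, where the last expression is read as $0$ if $\delta=0$.*

**Proof.** Part (a) follows from $R(2p)\le2R(p)$. For (b), put $p=\lfloor j/2\rfloor\ge j/3$. Then $pr_j\le R(2p)-R(p)\le\delta R(j)$.

The first inequality in (c) is immediate. A dense chain of share $\eta>0$ has $h\le1/\eta$, so $p_{i-1}/p_i\ge\eta/2$ for some $i$. Thus $\lceil\log(2/\eta)\rceil$ doublings cover the interval $(p_{i-1},p_i]$. By (a), $\eta\le2\delta\lceil\log(2/\eta)\rceil$, and (c) follows. □

## 3. Search followed by greedy placement

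The algorithm is given in Fig. 1. We call $\sum_{j\le K}r_jm_j$ the *head* of an arrangement. Its first stage combines two known ideas: keeping only vertices of high degree, as Manurangsi [11] does for MAX $k$-VERTEX COVER, and dynamic programming over subsets [10].

```
Outside_In
input    Points x, weights w, an integer k ≥ 1, and 0 < ε ≤ 1/2.
returns  A vertex v_j for the point of each rank j.
begin
   K := min{2k, n};  ν := min{n, K + ⌈8K/ε⌉}.
   Among the ν vertices of largest degree, choose distinct
      v_1, ..., v_K that maximize the head.
   for j = K+1, ..., n
      Let v_j be an unused vertex that maximizes the gain m_j.
   end for
   return v_1, ..., v_n.
end Outside_In
```

Fig. 1. Algorithm *Outside_In*.

**Lemma 3.** *The first stage takes time $(1/\varepsilon)^{O(k)}n^{O(1)}$. Its head is within $\varepsilon\cdot\mathit{opt}$ of the largest head of any arrangement.*

**Proof.** The gain $m_j$ depends only on $v_j$ and on the two sets already placed on the left and on the right. These pairs of sets are the states of a dynamic program. Their number is at most $\sum_{j\le K}\binom\nu j2^j\le(2e\nu/K)^K$.

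For the second claim we may assume $\nu<n$. Take a largest head, and replace its vertices outside the top $\nu$ by distinct, uniformly random, unused vertices from the top $\nu$. The sum $\sum_{j\le K}r_j\deg(v_j)$ does not decrease, and the negative terms between retained vertices do not change. The other negative terms have total size at most
$$2\sum_{i\le K}r_i\sum_{j\ne i,\ v_j\text{ new}}w_{v_i,v_j}.$$
Given $v_i$, any other vertex is new with probability at most $K/(\nu-K)\le\varepsilon/8$. The expected loss is therefore at most $\varepsilon U/4$, and Lemma 1 applies. □

**Theorem 4.** *There is an absolute constant $c_1$ such that Outside_In has error at most $c_1\eta_k(x)+\varepsilon$. It runs in time $(1/\varepsilon)^{O(k)}n^{O(1)}$.*

**Proof.** Write $\eta=\eta_k(x)$. If $K=n$ or $\eta=0$, then $r_j=0$ for $j>K$ and Lemma 3 suffices. Taking $c_1\ge20$, we may assume $0<\eta\le\frac1{20}$ and $K=2k<n$.

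Put $q_0=K$. Let $q_{i+1}$ be the least integer with $R(q_{i+1})\ge(1+3\eta)R(q_i)$, as long as one exists, and let $q_h\le n$ be the last term. Lemma 2 gives $r_q\le\eta R(q)$ for $q>K$. Since $(1+3\eta)/(1-\eta)\le1+5\eta$,
$$R(q_{i+1})\le(1+5\eta)R(q_i),\qquad R(n)\le(1+5\eta)R(q_h).\tag{3}$$
If $a\le b<h$ and $R(q_{b+1})<3R(q_a)$, then the chain $q_a<\dots<q_{b+1}$ has share greater than $\eta$. It cannot be dense, so
$$\sum_{i=a}^bq_i/q_{i+1}<\tfrac12 .\tag{4}$$
In particular, $q_{i+1}>2q_i$ for all $i<h$.

Let $T=q_{\max\{h-1,0\}}$. For $K<j\le T$, put $t_j=q_{i+1}$, where $q_{i-1}<j\le q_i$. Then $2j\le t_j\le n$. At step $j$, at least half of the $t_j$ vertices of largest degree are unused. Their edges to the used vertices weigh at most $D(j)$ in total. The greedy choice therefore gives
$$m_j\ge d_{t_j}-4D(j)/t_j .$$
For $j>T$ we use only $m_j\ge-\deg(v_j)$. In an optimal arrangement, the ranks beyond $K$ contribute at most $\sum_i r_{K+i}d_i$ to (2). By Lemma 3, the algorithm loses at most $\varepsilon\cdot\mathit{opt}+\Phi_1+\Phi_2+4\Phi_3$, where
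$$\Phi_1=\sum_i r_{K+i}d_i-\sum_{K<j\le T}r_jd_{t_j},\qquad \Phi_2=\sum_i r_{T+i}d_i,\qquad \Phi_3=\sum_{K<j\le T}r_j\frac{D(j)}{t_j}.$$

By Lemma 1, it remains to show that each of these is $O(\eta)U$. Both they and $U$ are linear in $(d_1,\dots,d_n)$. It is thus enough to treat the sequences $d_1=\dots=d_p=1$, $d_{p+1}=\dots=d_n=0$. For such a sequence, $U=R(p)$ and $D(j)=\min\{j,p\}$.

*The terms $\Phi_1$ and $\Phi_2$.* Suppose that $u\ge K$ and $R(p)\le(1+5\eta)^2R(u)$. We claim that
$$R(u+p)-R(u)=O(\eta)R(p).\tag{5}$$
If $p\le u$, the left side is at most $pr_u\le3\eta\,(p/u)R(u)\le3\eta R(p)$. If $p>u$, then $R(u+p)-R(p)\le pr_p\le3\eta R(p)$, and $R(p)-R(u)=O(\eta)R(p)$ by assumption. This proves (5).

By (3) we may take $u=T$, which bounds $\Phi_2$. For $\Phi_1$, let $u$ be the largest $j\in(K,T]$ with $t_j\le p$, or $u=K$ if there is none. Then $\Phi_1=R(K+p)-R(u)$. Here $u=q_i$ for some $i$, and either $u=T$ or $q_{i+2}>p$. By (3), the estimate (5) applies again.

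*The ranks $j>p$ in $\Phi_3$.* For $j>K$, Lemma 2 gives $R(j-1)\ge(1-\frac1{2j})R(j)$. Hence $R(j)/\sqrt j$ is non-increasing for $j\ge K$. With $p'=\max\{p,K\}$, these ranks contribute at most
$$\sum_{j>p'}\frac{pr_j}j\le\frac{3\eta pR(p')}{\sqrt{p'}}\sum_{j>p'}j^{-3/2}\le6\eta\,\frac p{p'}R(p')\le6\eta R(p).$$

*The ranks $j\le p$ in $\Phi_3$.* Only indices $1\le i<h$ with $q_{i-1}<p$ are relevant. By (3), the ranks in $(q_{i-1},q_i]$ contribute at most $5\eta R(q_{i-1})\,q_i/q_{i+1}$. For each $g\ge0$, group together the relevant indices with
$$(\tfrac23)^{g+1}R(p)<R(q_{i-1})\le(\tfrac23)^gR(p).$$
A non-empty group is an interval $a,\dots,b$, and $R(q_{b+1})\le\frac32(1+5\eta)^2R(q_{a-1})<3R(q_a)$. By (4), it contributes at most $\frac52\eta(\frac23)^gR(p)$. The sum over $g$ is $O(\eta)R(p)$. □

## 4. Hardness on a given point set

Fix a sufficiently small constant $\gamma_0>0$. A 3-CNF formula is *far* if every assignment violates at least a $\gamma_0$ fraction of its clauses. GAP 3-SAT asks to distinguish satisfiable formulas from far ones, and it is NP-hard [4]. Let $\alpha(G)$ denote the independence number of $G$. We use two known reductions.

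**Fact 5.** *There are positive constants $L,\gamma,\beta,\Delta_0$ such that the following can be computed in polynomial time from a formula $\varphi$ with $N$ clauses.*

(a) [14] *A graph $G$ with $O(N)$ vertices and maximum degree at most $L$, and a number $\tau=\Theta(|V(G)|)$. The maximum cut of $G$ is at least $\tau$ if $\varphi$ is satisfiable, and at most $(1-\gamma)\tau$ if $\varphi$ is far.*

(b) [3,14] *For each fixed integer $\Delta\ge\Delta_0$, a graph $G$ of maximum degree at most $\Delta$, and a number $a$ with $|V(G)|/(\Delta+1)\le a=O_\Delta(N)$. Here $\alpha(G)\ge a$ if $\varphi$ is satisfiable, and $\alpha(G)\le a\Delta^{-\beta}$ if $\varphi$ is far.*

The size in (b) is linear because the vertices of the graph product in [3] are walks of length $O(\log\Delta)$ in a constant-degree expander. The lower bound on $a$ can always be arranged, since $\alpha(G)\ge|V(G)|/(\Delta+1)$.

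We say that weights $w$ and a number $\theta$ *encode $\varphi$ on $x$ with gap $g$* if $\mathit{opt}\ge\theta$ when $\varphi$ is satisfiable, and $\mathit{opt}<(1-g)\theta$ when $\varphi$ is far. The graphs below are padded to $n$ vertices with isolated vertices. We begin with the chains $p<2p$.

**Lemma 6.** *There are absolute constants $c,B>0$ with the following property. If $\delta_k(x)\ge\delta>0$ and $k\ge BN/\delta$, then any formula with $N$ clauses can be encoded on $x$ with gap $c\delta$, in polynomial time.*

**Proof.** There is a $p\ge k$ with $pr_p\ge R(2p)-R(p)\ge\delta R(p)$. Let $q$ maximize $j^2r_j$ over $1\le j\le p$. Then $R(p)\ge qr_q\ge(p/q)\delta R(p)$, and so
$$q\ge\delta k,\qquad qr_q\ge\delta R(q).$$
Also $q<n$, since $r_q>0$.

For $i\le n/2$, put $\sigma_i=x_{n+1-i}-x_i$. Only $2i-2$ positions lie outside $i,\dots,n+1-i$, so $\sigma_i\ge r_{2i-1}$. Both $|x_i|$ and $|x_{n+1-i}|$ are at most $r_i$, so $\sigma_i\le2r_i$. By the choice of $q$,
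$$r_q\le\sigma_i\le32r_q\qquad(q/4\le i\le q/2).$$
Choose a constant $J$ with $(1-\gamma/2)^J<\frac1{32}$. In this range, take $J$ disjoint runs of $m=\lfloor q/(5J)\rfloor$ consecutive integers. Since $\sigma_i$ is non-increasing, some run $t+1,\dots,t+m$ satisfies $\sigma_{t+m}\ge(1-\gamma/2)\sigma_{t+1}$.

Let $G'$ consist of as many disjoint copies of the graph in Fact 5(a) as fit into $m$ vertices. For large $B$ there is at least one copy, and the thresholds of the copies add up to $\tau'=\Theta(q)$. Our instance is $G'$, with unit weights, together with $t$ disjoint edges of weight $L$. Put $Z=L(\sigma_1+\dots+\sigma_t)\le2LR(q)$.

Suppose that $\varphi$ is satisfiable. Place the $i$th disjoint edge on positions $i$ and $n+1-i$. Place the two parts of a maximum cut of $G'$ on the outermost free positions of the two sides. The weight is at least
$$\theta=Z+(1-\gamma/2)\tau'\sigma_{t+1}.$$

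Suppose that $\varphi$ is far. Every permutation has $C_j\le L\bar j$ when $\bar j\le t$, and $C_j\le Lt+(1-\gamma)\tau'$ otherwise. By (1),
$$\mathit{opt}\le Z+(1-\gamma)\tau'\sigma_{t+1}.$$
The two bounds differ by $\Omega(qr_q)=\Omega(\delta R(q))$, while $\theta=O(R(q))$. □

By Lemma 2(c), this already matches Theorem 4 up to a logarithmic factor. To remove that factor, we encode the formula in many intervals of a dense chain at once, using a stronger reduction in a longer interval.

**Theorem 7.** *There is an absolute constant $c_2>0$ such that, for every fixed $\eta>0$, there is an integer $B_\eta$ with the following property. If $\eta_k(x)\ge\eta$ and $k\ge B_\eta N$, then any formula with $N$ clauses can be encoded on $x$ with gap $c_2\eta$, in polynomial time.*

**Proof.** Let $\delta=\delta_k(x)$, and let $c_0>0$ be a sufficiently small absolute constant. If $\delta\ge c_0\eta$, use Lemma 6. Assume from now on that $\delta<c_0\eta$.

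Take a dense chain $k\le p_0<\dots<p_h$ of share at least $\eta$. Then $h\le1/\eta$ and $p_{h-1}<n$. We may take $p_h\le n$, so the chain can be found by enumeration. Put $\rho_i=p_{i-1}/p_i$ and $R^*=R(p_h)$. By Lemma 2(a),
$$R(2p)-R(p)\le2\delta R^*\qquad(k\le p\le p_h).\tag{6}$$
Consequently $\eta\le2\delta\lceil\log(1/\rho_i)\rceil$. By our choice of $c_0$, all $\rho_i$ are therefore smaller than any absolute constant required below.

*Selecting intervals.* Let $S=\sum_i\rho_i\ge\frac12$. Discard the last two indices, the indices with $\rho_i<\eta/8$, and the indices with $\rho_i<\rho_{i+1}^2$. Their values $\rho_i$ add up to at most $\frac18+(2+S)\max_i\rho_i\le S/2$. Keep the better parity class of the remaining indices, and discard more if necessary. We obtain a set $I\subseteq\{1,\dots,h-2\}$, containing no two consecutive integers, such that
$$\tfrac18\le\sum_{i\in I}\rho_i\le\tfrac14,\qquad \rho_i\ge\eta/8\quad\text{and}\quad p_{i+1}\ge p_i\rho_i^{-1/2}\quad(i\in I).$$

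For $i\in I$, put $\Delta_i=\lfloor\rho_i^{-1/4}\rfloor$. Then $\Delta_i\ge\Delta_0$ and $\lfloor\Delta_i^\beta\rfloor\ge\rho_i^{-\beta/5}$. With $J=\lceil5/\beta\rceil$, we can split $(p_{i-1},p_i]$ into at most $J$ intervals whose endpoints are integers with ratio at most $\Delta_i^\beta$. One of them, $(u_i,z_i]$, satisfies
$$R(z_i)-R(u_i)\ge\eta R^*/J.\tag{7}$$

*The graph.* For $i\in I$, take $G$ and $a$ from Fact 5(b) with $\Delta=\Delta_i$. Since $\Delta_i$ is bounded in terms of $\eta$, a suitable $B_\eta$ ensures $a\le k\le z_i$. Take two copies of $G$ with unit weights, and join each vertex $v$ to its twin by an edge of weight $\Delta_i+1-\deg_G(v)\ge1$. Every degree is now $\Delta_i+1$. Let $H_i$ consist of $\lceil z_i/a\rceil$ disjoint copies of this graph, scaled so that every degree equals
$$\ell_i=1+\sum_{j\in I,\ j\ge i}\rho_j\le\tfrac54 .$$
The graph $H_i$ has the following properties.

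- Every edge weighs at least $1/(\Delta_i+1)\ge\rho_i$.
- If $\varphi$ is satisfiable, then $\alpha(H_i)\ge z_i$.
- If $\varphi$ is far, then $\alpha(H_i)\le4z_i\Delta_i^{-\beta}\le4u_i$.
- It has at most $4(\Delta_i+1)z_i\le8\rho_i^{1/4}p_{i+1}\le p_{i+1}/8$ vertices.

The terms of the chain at least double at each step. Hence the graphs $H_j$ with $j<i$ have at most $p_{i-1}/4\le u_i$ vertices in total, and all the graphs together have at most $p_{h-1}/4$.

Put $P=\lfloor p_{h-1}/3\rfloor$. Then $P\ge2k$, and $P\ge z_i$ for all $i\in I$. Our instance is the disjoint union of the graphs $H_i$ and a matching of $P$ unit edges. It has at most $3P<n$ non-isolated vertices. Let
$$Z=R(P)+\sum_{i\in I}\rho_iR(u_i).$$

*Satisfiable formulas.* Fill ranks $1,\dots,P$ with an independent set, as follows. For each $i\in I$ in increasing order, use vertices of $H_i$ until rank $z_i$ is reached. Fill the remaining ranks up to $P$ with ends of distinct matching edges. Then
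$$\sum_{j\le P}r_j\deg(v_j)=R(P)+\sum_{i\in I}\rho_iR(z_i)\le\tfrac54R^* .$$
For $j\le P$, every edge at $v_j$ has its other end beyond rank $P$, and so has length at least $r_j-r_P$. By Lemma 2(b), $\frac54Pr_P\le4\delta R^*$. Together with (7), this gives
$$\mathit{opt}\ge\theta:=Z+\frac{\eta R^*}{8J}-4\delta R^*,\qquad\text{where }\theta\le\tfrac54R^* .$$

*Far formulas.* Consider any arrangement. Fix $i\in I$ and a side, and list the vertices of $H_i$ on that side by increasing rank. Call the first $\alpha(H_i)$ of them *free*. The first $t$ vertices span at least $t-\alpha(H_i)$ edges, so their gains add up to at most
$$t\ell_i-\rho_i\max\{0,\,t-\alpha(H_i)\}.$$
Replace the gain of each free vertex by $\ell_i$, and that of every other vertex of $H_i$ by $\ell_i-\rho_i$. Since $r_j$ is non-negative and non-increasing, summation by parts shows that (2) does not decrease. Also replace the gain of each matching vertex by $1$.

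Let $T_i$ consist of the free vertices of $H_i$ on both sides and all vertices of the graphs $H_j$ with $j<i$. Then $|T_i|\le9u_i$. The new gain of a non-isolated vertex $v$ is $1+\sum_{i:\,v\in T_i}\rho_i$. Therefore
$$\mathit{opt}\le R(3P)+\sum_{i\in I}\rho_iR(9u_i)\le Z+6\delta R^*,$$
where (6) is applied twice to the first term and four times to each of the others.

If $c_0\le1/(160J)$, this is at most $\theta-\eta R^*/(16J)$. The relative gap is $\Omega(\eta)$. □

## 5. Families of point sets

A *family* is a sequence $X=(x^n)_{n\ge2}$, where $x^n$ is a non-constant vector of $n$ rational points that can be computed in time $n^{O(1)}$. Let $\operatorname{err}(X)$ be the infimum of the errors guaranteed by deterministic polynomial-time algorithms for the GMLAP on $X$. We say that $X$ has an *approximation scheme* if $\operatorname{err}(X)=0$. Define
$$\eta(X)=\lim_{b\to\infty}\ \limsup_{n\to\infty}\ \eta_{\lceil b\log n\rceil}(x^n).$$
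The outer limit exists because $\eta_k$ is non-increasing in $k$. Define $\underline\eta(X)$ in the same way, with $\liminf$ in place of $\limsup$.

Gap-ETH [8,12] asserts that, for some $\gamma_0,\lambda>0$, no algorithm solves GAP 3-SAT with $N$ clauses in time $O(2^{\lambda N})$. Its *almost-everywhere form* asserts that every algorithm with this running time fails on some instance of each sufficiently large size $N$. We use the stronger form to cover families that are hard only for rare values of $n$.

**Theorem 8.** *Every family $X$ satisfies $\operatorname{err}(X)\le c_1\eta(X)$. Moreover:*

(1) *Under the almost-everywhere form of Gap-ETH, $\operatorname{err}(X)\ge c_2\eta(X)$.*

(2) *Under Gap-ETH, $\operatorname{err}(X)\ge c_2\underline\eta(X)$.*

(3) *If $\mathrm P\ne\mathrm{NP}$, then $\operatorname{err}(X)\ge c_2\liminf_n\eta_{\lceil n^\kappa\rceil}(x^n)$ for every fixed $\kappa>0$.*

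**Proof.** For fixed $b$ and $\varepsilon$, *Outside_In* with $k=\lceil b\log n\rceil$ runs in polynomial time. Finitely many values of $n$ can be handled by exhaustive search. Theorem 4 now gives the upper bound.

For (1), let $0<\eta<\eta(X)$, and suppose that a polynomial-time algorithm has error $c_2\eta$ on $X$. Put $B=B_\eta$ and fix a large $b$. Given a formula with $N$ clauses, search for an $n\le2^{2BN/b}$ with $\eta_{BN}(x^n)\ge\eta$. If one is found, apply Theorem 7 and run the algorithm. This decides whether the formula is satisfiable or far.

The total time is $2^{O(N/b)}N^{O(1)}$, with constants independent of $b$. For large $b$ this is $O(2^{\lambda N})$. Whenever $n$ is large and $\eta_{\lceil b\log n\rceil}(x^n)\ge\eta$, the search succeeds for $N=\lfloor(b\log n)/B\rfloor$. It therefore succeeds for infinitely many $N$, a contradiction.

If $\eta<\underline\eta(X)$, the same search succeeds for all large $N$, which proves (2). For (3), apply Theorem 7 with $n$ polynomial in $N$ and $n^\kappa\ge B_\eta N$. □

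By Lemma 2(c), the condition $\eta(X)=0$ can be tested on the chains $p<2p$ alone.

**Corollary 9.** *Assume the almost-everywhere form of Gap-ETH. A family has an approximation scheme if and only if, for every $\varepsilon>0$, there is a $b$ such that for all large $n$ the vector $x^n$ satisfies*
$$R(2p)\le(1+\varepsilon)R(p)\qquad\text{for all }p\ge b\log n .$$

## 6. Power-law points

For a fixed rational $s>0$, let $X_s$ be the family whose $n$th vector consists of $1^{-s},2^{-s},\dots,n^{-s}$, rounded down to multiples of $n^{-2}$. The harmonic points, $s=1$, turn out to be the boundary between the easy and the hard cases.

**Theorem 10.** *If $s\ge1$, then $X_s$ has an approximation scheme. If $0<s<1$ and $\mathrm P\ne\mathrm{NP}$, then*
$$\operatorname{err}(X_s)=\Theta\Big((1-s)\log\frac2{1-s}\Big),$$
*with absolute constants.*

**Proof.** Rounding changes each $R(p)$ by $O(1/n)$, while $R(1)$ is bounded away from $0$. It does not affect the limits below, so we ignore it. The median $\mu$ of the points is at most $(n/2)^{-s}$, and for $j\le n$,
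$$j^{-s}-\mu\le r_j\le\max\{j^{-s},\mu\}\le2^sj^{-s}.\tag{8}$$

For the upper bound we may assume $s\ge\frac12$, since the error never exceeds $1$. Then $r_j\ge\frac12j^{-s}$ for $j\le n/8$. For $8\le p<n$,
$$\frac{R(2p)-R(p)}{R(2p)}\le\frac{2^{s+1}p^{1-s}}{\sum_{j\le p/8}j^{-s}},$$
and for $p\ge n$ the left side is $0$. As $p\to\infty$, the right side tends to $0$ if $s\ge1$, and to $2^{4-2s}(1-s)\le8(1-s)$ if $s<1$. Lemma 2(c) and Theorem 8 give both the scheme and the upper bound.

For the lower bound, put $\zeta=1-s$, $C=\lceil\zeta^{-1/2}\rceil\ge2$ and $k=\lceil\sqrt n\,\rceil$. The chain $p_i=kC^i$, $i=0,\dots,C$, is dense. By (8), $R(p_i)\sim p_i^\zeta/\zeta$ as $n\to\infty$. Since $\zeta C\ln C\le\zeta C^2\le4$, the share of the chain tends to
$$\frac{C^\zeta-1}{C^{\zeta C}}\ge e^{-4}\zeta\ln C=\Omega\Big(\zeta\log\frac2\zeta\Big).$$
Theorem 8(3) completes the proof. □

The simpler parameter $\delta_k$ does not determine the order of the error. For $X_s$ with $s$ just below $1$, the upper bound in Lemma 2(c) is attained up to a constant factor. In contrast, take $0<\zeta<1$, one point at $1$, $\lfloor n/3\rfloor$ points at $3\zeta/n$, and all other points at $0$. Then $R(n)-R(1)\le\zeta$, and for large $n$ and $k\le n/7$ both $\delta_k$ and $\eta_k$ are $\Theta(\zeta)$.

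## References

[1] A.A. Ageev, M.I. Sviridenko, Approximation algorithms for maximum coverage and max cut with given sizes of parts, in: Proc. IPCO 1999, Lecture Notes in Computer Science, Vol. 1610, pp. 17–30.

[2] L. Alemany-Puig, J.L. Esteban, R. Ferrer-i-Cancho, Maximum linear arrangement: exact algorithms for specific classes of graphs and approximation algorithms for wide classes of graphs, arXiv:2312.04487.

[3] N. Alon, U. Feige, A. Wigderson, D. Zuckerman, Derandomized graph products, Comput. Complexity 5 (1995) 60–75.

[4] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy, Proof verification and the hardness of approximation problems, J. ACM 45 (1998) 501–555.

[5] Y. Azar, D. Vainstein, Multi layer peeling for linear arrangement and hierarchical clustering, arXiv:2305.01367.

[6] É. Bonnet, B. Escoffier, V.Th. Paschos, É. Tourniaire, Multi-parameter analysis for local graph partitioning problems: using greediness for parameterization, Algorithmica 71 (2015) 566–580.

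[7] A. Das, J. Needleman, Maximal linear arrangement is NP complete on bipartite graphs, arXiv:2610.12613.

[8] I. Dinur, Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover, ECCC Report TR16-128, 2016.

[9] R. Hassin, S. Rubinstein, Approximation algorithms for maximum linear arrangement, Inform. Process. Lett. 80 (2001) 171–177.

[10] M. Held, R.M. Karp, A dynamic programming approach to sequencing problems, J. SIAM 10 (1962) 196–210.

[11] P. Manurangsi, A note on max $k$-vertex cover: faster FPT-AS, smaller approximate kernel and improved approximation, in: Proc. SOSA 2019.

[12] P. Manurangsi, P. Raghavendra, A birthday repetition theorem and complexity of approximating dense CSPs, in: Proc. ICALP 2017.

[13] V. Nagarajan, M. Sviridenko, On the maximum quadratic assignment problem, Math. Oper. Res. 34 (2009) 859–868.

[14] C.H. Papadimitriou, M. Yannakakis, Optimization, approximation, and complexity classes, J. Comput. System Sci. 43 (1991) 425–440.

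[15] P. Raghavendra, N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, in: Proc. SODA 2012, pp. 373–387.
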